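# A Speed Limit for Planar Observers with a Geodesically Monotone Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice and Praly obtain an observer with an infinite gain margin from a Riemannian metric satisfying two conditions: differential detectability, which sets the contraction rate, and geodesic monotonicity of the output. For a strongly differentially observable system, the first condition can be met on a compact set with any rate. We ask which rates remain when the second is imposed. For an open set of such systems in the plane, with a linear output, we show that the two conditions can be met together, but only up to a finite rate. We then consider planar systems with nondegenerate equilibria whose output derivative has exactly one zero, a simple one, on each output level set. For these we decide from the phase portrait whether such a limit exists, up to an arbitrarily small change of the time scale and of the domain. In this class, Hamiltonian and area-contracting systems have no limit, and one additional state always removes it on a compact set. In every dimension $n\ge2$, we also give observable systems with a linear scalar output for which no rate is possible.

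## I. Introduction

### A. Background

Consider a smooth system on $\mathbb R^n$ with a scalar output,
$$\dot x=f(x),\qquad y=h(x).\tag{1}$$
In [1]–[3], Sanfelice and Praly design observers for (1) from a complete Riemannian metric $P$ satisfying two conditions on an open set $\Omega$. We keep their names.

**A2, with rate $q>0$.** There is a continuous function $\rho\ge 0$ such that
$$\mathcal L_fP\le\rho\,dh\otimes dh-qP\quad\text{on }\Omega .\tag{2}$$

**A3.** There is a $C^3$ function $\wp(y_1,y_2)\ge0$, which vanishes and has a positive Hessian in $y_1$ when $y_1=y_2$, with the following property. Along every minimizing geodesic $\gamma$ in $\Omega$ with $h(\gamma(s_0))\ne h(\gamma(s_1))$,
$$\frac{d}{ds}\wp\big(h(\gamma(s)),h(\gamma(s_0))\big)>0\qquad\forall s\in(s_0,s_1).\tag{3}$$

Their observer is a copy of (1) corrected along the gradient of $\wp(h(\hat x),y)$. For all large enough gains, the Riemannian distance between $\hat x$ and $x$ decays at rate $q/4$, as long as it is below a prescribed bound and a minimizing geodesic joining them lies in a prescribed closed subset of $\Omega$ [3, Theorem 1.1]. For corrections of this type, Condition A3 is equivalent to an infinite gain margin [3, Section III-A].

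### B. Motivation

For an observable linear system, a Riccati equation gives both conditions with any rate. The same is true on compact sets when the output and its first $n-1$ derivatives form a coordinate system, by the high-gain design (see [5] and [3, Section IV-A]). Under much weaker observability, Condition A2 alone still holds with any rate [2, Proposition 3.5]. Arbitrarily fast observers of larger dimension are also known [6].

In contrast, the metric of [3] for the harmonic oscillator with unknown frequency meets both conditions through a perturbation argument, and its rate is small. This suggests the following question.

> **(Q)** *For an observable system, does Condition A3 limit the rate in Condition A2? If so, what in the dynamics causes the limit?*

We have not found this question in the literature. The closest negative result is an example in [3, Section IV] where the two conditions are incompatible; it relies on the output level sets being closed curves. For planar systems, [3, Section IV-B] reduces the design to a partial differential inequality but does not decide when it is solvable. For the related contracting reduced-order observers, Yi, Wang and Manchester [4] give convex sufficient conditions.

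### C. Contributions

All the results concern compact sets and linear scalar outputs.

1. In every dimension $n\ge 2$, Conditions A2 and A3 are incompatible for an open set of observable systems (Example 3.2).
2. For every planar system, the best rate on a rectangle is given by a dual formula (Corollary 3.4).
3. In the plane, the best rate is finite if there is a repelling region in which $\dot y$ is nonmonotone along every level set (Theorem 3.6). It is finite and positive for an open set of observable systems (Example 3.7).
4. If $\dot y$ has a single, simple zero on each level set and the equilibria are nondegenerate, this is the only mechanism in the plane, up to an arbitrarily small perturbation (Theorem 3.10 and Corollary 3.12). It does not occur when the flow does not expand area (Corollary 3.13).
5. For planar systems with the same property of $\dot y$, a dynamic extension by one state gives any rate (Theorem 4.1).

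## II. Preliminaries and Notation

We write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$, $h(x)=y$, and
$$\dot y=g(y,z),\qquad \dot z=F(y,z),$$
where $f=(g,F)$ is $C^\infty$. Subscripts denote partial derivatives, except on $P$, where they denote components.

Let $X$ be compact. The system is *observable* on $X$ if, for some $m$, the map $(h,L_fh,\dots,L_f^{m-1}h)$ is an injective immersion on $X$. This is the strong differential observability of [2]. It persists under $C^\infty$-small perturbations of $f$, and openness always refers to this topology.

We denote by $q_2(X)$ the supremum of the rates with which some complete $C^3$ metric satisfies Condition A2 on a neighborhood of $X$. We denote by $q_{23}(X)$ the supremum obtained when Condition A3 is also required there. An empty supremum is $0$. The system has a *speed limit* on $X$ if $q_{23}(X)<\infty$.

The following facts are essentially contained in [1]–[3].

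**Lemma 2.1.**

1. *Condition A3 implies $\operatorname{Hess}_Ph(v,v)=0$ for all $v\in\ker dh$ over $\Omega$. That is, the level sets of $h$ are totally geodesic.*
2. *Let $P$ be constant in global coordinates $(y,\xi)$ ranging over $\mathbb R^n$. If $\mathcal L_fP(v,v)<-qP(v,v)$ on $X$ for all nonzero $v\in\ker dh$, then Conditions A2, with rate $q$, and A3 hold near $X$.*
3. *If the system is observable on $X$, then $q_2(X)=\infty$.*

*Proof.* If item 1 fails, then $h$ is nonconstant along a short geodesic tangent to $v$ and has an interior critical point on it. This contradicts (3).

In item 2, geodesics are straight lines, so (3) holds with $\wp=|y_1-y_2|^2$. Finsler's lemma and compactness give (2) with a constant $\rho$.

For item 3, let $Y_t(x)$ be the output at time $t$ of the solution issued from $x$. For small $T>0$, the truncated Gramian
$$P=\int_{-T}^0e^{qt}\,dY_t\otimes dY_t\,dt$$
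is positive definite near $X$, since the $t$-derivatives of $dY_t$ at $0$ are the $dL_f^kh$. Integration by parts gives $\mathcal L_fP\le dh\otimes dh-qP$. A cutoff extends $P$ to a complete metric. ∎

## III. On the Rates Allowed by Condition A3

### A. Does Observability Make the Two Conditions Compatible?

It does not. Where $\dot y$ vanishes, the metric has no influence on the motion within a level set, and this gives an obstruction in every dimension.

**Proposition 3.1.** *Let $B\subset X$ be a compact domain with smooth boundary in a level set of $h$. Suppose that $g=0$ on $\partial B$ and that $f$ nowhere points strictly into $B$ along $\partial B$. Then $q_{23}(X)=0$.*

*Proof.* Suppose both conditions hold, and let $\phi=g/|\operatorname{grad}_Ph|_P^2$. For $v\in\ker dh$, Lemma 2.1 gives
$$\mathcal L_{\phi\operatorname{grad}_Ph}P(v,v)=2\phi\operatorname{Hess}_Ph(v,v)+2\,d\phi(v)\,dh(v)=0 .$$
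The vector field $f-\phi\operatorname{grad}_Ph$ is tangent to the level set. By (2), its divergence for the induced metric is negative on $B$. But it equals $f$ on $\partial B$, so its outward flux is nonnegative. This contradicts the divergence theorem. ∎

**Example 3.2.** For $n\ge2$ and small $\varepsilon>0$, consider
$$\dot y=|z|^2-1,\qquad \dot z_i=3^i(z_i-\varepsilon),\quad i=1,\dots,n-1 .$$
With $e_i=z_i-\varepsilon$, we have
$$y^{(k+1)}=\sum_i\big[(2\cdot3^i)^ke_i^2+2\varepsilon\,(3^i)^ke_i\big],\qquad k\ge1 .$$
Inverting a Vandermonde matrix expresses each $e_i$ linearly in $\ddot y,\dots,y^{(2n-1)}$. So the system is observable, and $q_2(X)=\infty$ for every $X$.

On the other hand, Proposition 3.1 applies to $B=\{0\}\times\{|z|\le1\}$. Hence $q_{23}(X)=0$ when $X$ is a neighborhood of $B$. This persists under perturbation, since the sphere is a regular zero set of $g(0,\cdot)$ and $F$ points strictly out of it.

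### B. Reduction to a Linear Inequality

From now on, $n=2$ and $X$ is a compact rectangle with sides parallel to the axes. For $\lambda>0$ and $\zeta\in C^2(X)$, let
$$\mathcal D_\lambda\zeta=\frac{\partial}{\partial z}\big(L_f\zeta+\lambda\zeta\big)=g_z\zeta_y+g\,\zeta_{yz}+F\zeta_{zz}+(F_z+\lambda)\zeta_z .\tag{4}$$

Item 2 of the next lemma is the design of [3, Section IV-B]. Item 1 shows that it loses nothing; compare the local coordinates in [2, Section II-B].

**Lemma 3.3.**

1. *If Conditions A2, with rate $2\lambda$, and A3 hold near $X$, then some $\zeta\in C^2(X)$ satisfies $\zeta_z>0$ and $\mathcal D_\lambda\zeta\le0$.*
2. *If some $\zeta\in C^2(X)$ satisfies $\zeta_z\ge0$ and $\mathcal D_\lambda\zeta<0$, then both conditions hold near $X$, with rate $2\lambda$, for a complete flat metric.*

*Proof.* For item 1, let $w=\sqrt{P_{zz}}$ and $\kappa=P_{yz}/w$. By Lemma 2.1, the constant functions $y(z)$ are extremals of
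$$\int\big(P_{yy}y'^2+2P_{yz}y'+P_{zz}\big)^{1/2}dz .$$
The Euler–Lagrange equation reads $\kappa_z=w_y$. Hence $\kappa\,dy+w\,dz=d\zeta$ for some $\zeta$, and
$$P=d\zeta^2+(P_{yy}-\kappa^2)\,dy^2.$$
It follows that
$$(\mathcal L_fP+2\lambda P)(\partial_z,\partial_z)=2\zeta_z\,\mathcal D_\lambda\zeta ,\tag{5}$$
and (2) gives the claim.

For item 2, add a small positive multiple of $z$ to $\zeta$ and approximate the result in $C^2$. We may then assume that $\zeta$ is a polynomial with $\zeta_z>0$ on $X$. Choose a smooth $w>0$ equal to $\zeta_z$ near $X$ and to $1$ outside a compact set. With $z_0$ in the $z$-range of $X$, let
$$\xi=\zeta(y,z_0)+\int_{z_0}^zw(y,t)\,dt.$$
Then $(y,\xi)$ is a diffeomorphism of $\mathbb R^2$ and $\xi=\zeta$ near $X$. By (5), Lemma 2.1 applies to $P=dy^2+d\xi^2$. ∎

Since (4) is linear in $\zeta$, infeasibility has a certificate. This use of the Hahn–Banach theorem follows Sullivan's treatment of geodesic foliations [7]. Call a probability measure $\mu$ on $X$ a *$\lambda$-certificate* if
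$$\int\mathcal D_\lambda\zeta\,d\mu\ge0\qquad\text{for all }\zeta\in C^2(X)\text{ with }\zeta_z\ge0 .\tag{6}$$

**Corollary 3.4.** *We have $q_{23}(X)=2\inf\{\lambda>0:\ \text{a $\lambda$-certificate exists}\}$, where $\inf\emptyset=\infty$.*

*Proof.* Suppose a rate $2\lambda'>2\lambda$ is achievable. Lemma 3.3 gives $\zeta$ with $\mathcal D_\lambda\zeta\le(\lambda-\lambda')\zeta_z<0$, so there is no $\lambda$-certificate.

Suppose instead that the rate $2\lambda$ is not achievable. By Lemma 3.3, the convex cone $\{\mathcal D_\lambda\zeta:\zeta_z\ge0\}$ misses the open cone of negative functions in $C(X)$. A functional separating the two is a nonzero positive measure satisfying (6). ∎

### C. A Sufficient Condition for a Speed Limit

Formula (4) offers two ways of reaching a large rate. The first is high gain: take $\zeta_y$ large, with sign opposite to that of $g_z$. The second is to let $\zeta_z$ decay quickly along solutions. A sign change of $g_z$ within a level set works against the first, and the absence of incoming solutions works against the second.

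**Definition 3.5.** Let $z_-<z_+$ be Lipschitz functions on an interval $[a,b]$ with $a<b$, and let
$$D=\{(y,z):a\le y\le b,\ z_-(y)\le z\le z_+(y)\}.$$
The region $D$ is *repelling* if $f$ nowhere points into it, that is:

- $F-gz_+'\ge0$ almost everywhere on its top, and $F-gz_-'\le0$ almost everywhere on its bottom;
- $g\le0$ on its left side, and $g\ge0$ on its right side.

It is *folded* if $g_z$ takes both signs on every slice $D\cap\{y=y_0\}$ with $y_0\in[a,b]$.

**Theorem 3.6.** *If $D$ is a folded repelling region, then there is $\bar q<\infty$ such that $q_{23}(X)\le\bar q$ for every rectangle $X\supset D$.*

*Proof.* We first build a Lipschitz weight $\omega>0$ on $D$ such that
$$\int_{z_-(y)}^{z_+(y)}g_z\,\omega\,dz=0\qquad\forall y\in[a,b].\tag{7}$$
We also want $\omega(a,\cdot)$ and $\omega(b,\cdot)$ to be unimodal, meaning nondecreasing and then nonincreasing.

Let $\Delta(y)=g(y,z_+(y))-g(y,z_-(y))$, and fix $y_0\in[a,b]$. Since $D$ is folded, there is a smooth unimodal bump $\chi(z)\ge0$, supported inside the slice at $y_0$, such that $\int g_z(y_0,z)\chi(z)\,dz$ is nonzero and its product with $\Delta(y_0)$ is nonpositive. For $y$ near $y_0$, the function
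$$1-\frac{\Delta(y)}{\int g_z(y,t)\chi(t)\,dt}\,\chi(z)$$
is Lipschitz and positive, and it satisfies (7). It is unimodal at $y=y_0$. Patch finitely many of these functions with a partition of unity in $y$, using near $a$ and $b$ only those built for $y_0=a$ and $y_0=b$. This gives $\omega$.

Now let
$$m(y,z)=\int_{z_-(y)}^z(g_z\omega)(y,t)\,dt,\qquad J=g\,\omega-m .$$
Both functions are Lipschitz. By (7), $m$ vanishes on the top and bottom of $D$.

We claim that the field $(J,F\omega)$ nowhere points into $D$. On the top and bottom it equals $\omega f$. On the right side we have $J_z=g\,\omega_z$ with $g\ge0$, so $J(b,\cdot)$ is unimodal. Its two end values are $g\omega\ge0$, hence $J(b,\cdot)\ge0$. In the same way, $J(a,\cdot)\le0$.

Suppose the rate $2\lambda$ is achievable. Take $\zeta$ from item 1 of Lemma 3.3, and let $w=\zeta_z>0$. Integration by parts in $z$ gives
$$\int_D\omega g_z\zeta_y=\int_Dm_z\zeta_y=-\int_Dm\,w_y .$$
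Therefore, with $\nu$ the outward normal,
$$
\begin{aligned}
0\ge\int_D\omega\,\mathcal D_\lambda\zeta&=\int_D\big[Jw_y+F\omega w_z+(F_z+\lambda)\omega w\big]\\
&=\int_{\partial D}w\,(J,F\omega)\cdot\nu+\int_D\big[\lambda\omega-J_y-F\omega_z\big]w .
\end{aligned}
$$
The boundary term is nonnegative and $w>0$, so
$$\lambda\le\operatorname*{ess\,sup}_D\frac{J_y+F\omega_z}{\omega}.$$
The right-hand side is finite and depends on neither the metric nor $X$. ∎

**Example 3.7.** With $G(z)=z/(1+z^2)$, consider the self-excited oscillator
$$\dot y=G(z),\qquad\dot z=-2y-z+30\,G(z)\tag{8}$$
on $X=[-2,2]\times[-5,5]$. We show that
$$2\le q_{23}(X)<\infty=q_2(X).$$

*The two conditions are compatible.* The coordinate $\xi=z-30y$ satisfies $\dot\xi=-\xi-32y$. By Lemma 2.1, the metric $dy^2+d\xi^2$ achieves every rate $q<2$.

*The system is observable.* We have $\partial_z\dot y=G'$. Where $G'=0$, we have $z=\pm1$ and $\partial_z\ddot y=G''F$ with $G''\ne0$. Where also $F=0$, we have $\partial_zy^{(3)}=-2GG''\ne0$. So $(y,\dot y,\ddot y,y^{(3)})$ is an immersion.

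Suppose two distinct solutions $(y,z)$ and $(y,\tilde z)$ share their output on $[0,\infty)$. Then $z-\tilde z=Ce^{-t}$ with $C\ne0$, and $G(z)=G(\tilde z)$ forces $z\tilde z=1$. Hence $z\to\pm1$ and $\dot y\to\pm\frac12$. By (8), $\dot z\to\mp\infty$, which is absurd. By analyticity, any two distinct states therefore differ in some derivative of the output. By compactness and the immersion property, finitely many derivatives suffice on $X$.

*There is a speed limit.* Let $D=\{|y|\le1,\ |z-2y|\le2\}$. On its top we have $z\in[0,4]$ and
$$F-2g=2-2z+28\,G(z)\ge2-\tfrac{6}{17}z>0 .$$
The bottom follows by symmetry. The left side lies in $z\le0$ and the right side in $z\ge0$, so $D$ is repelling. Each slice has length $4$ and contains $z=0$, so it meets both $|z|<1$ and $|z|>1$. Thus $D$ is folded, and Theorem 3.6 applies.

Finally, replace $|y|\le1$ by $|y|\le1+\delta$ with $\delta>0$ small. All the inequalities then become strict. Since $\mathcal D_{1/2}\xi<0$ is strict too, every system close to (8) is observable on $X$ and satisfies $0<q_{23}(X)<\infty=q_2(X)$.

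**Remark 3.8.** The inequalities $\zeta_z>0$ and $\mathcal D_\lambda\zeta\le0$ say that the equation for $\zeta$, driven by $y$, contracts at rate $\lambda$. So Theorem 3.6 also bounds the rate of every one-state reduced-order observer of the kind given by [4, Theorem 1], since a metric on a line can be absorbed into $\zeta$. The bound concerns contraction rates. It does not restrict the asymptotic exponent of an observer whose error may grow transiently.

### D. Is There Another Mechanism?

We answer this under the following assumption.

**Assumption I.** On $\mathbb R^2$ we have $g(y,0)=0$, $g_z(y,0)>0$, and $z\,g(y,z)>0$ for $z\ne0$.

Up to the choice of the coordinate $z$, this says that $\dot y$ has exactly one zero on each level set and that this zero is simple. Away from it, $g_z$ may change sign any number of times. We take $X=I\times[-r,r]$.

**Definition 3.9.** The *run* of a point with $z\ne0$ is the part of its backward orbit, including the point itself, that follows the last passage through $z=0$. If there is no such passage, it is the whole backward orbit.

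A nonempty compact interval $Y\subset I$ is a *band* in $X$ if every $y\in Y$ is the output of a point where $g_z\le0$ and whose run lies in $Y\times[-r,r]$. The band is *strict* if $Y$ is interior to $I$ and these points can be chosen with $g_z<0$ and with runs in $Y\times(-r,r)$.

The output is monotone along a run. Bands can therefore be read from the orbits between turning points of $y$, together with the set $\{g_z\le0\}$.

**Theorem 3.10.** *Suppose Assumption I holds.*

1. *If there is no band in $X$, then $q_{23}(X)=\infty$.*
2. *If there is a strict band in $X$ and the equilibria are nondegenerate, then $q_{23}(X)<\infty$.*

Item 2 follows from Theorem 3.6 and the next lemma, which is proved in the Appendix.

**Lemma 3.11.** *Under the hypotheses of item 2, including Assumption I, $X$ contains a folded repelling region.*

*Proof of item 1.* Suppose $q_{23}(X)<\infty$. By Corollary 3.4, there is a $\lambda$-certificate $\mu$. Let $S$ be its support. By (6):

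> $(\ast)$ No $\zeta\in C^2(X)$ with $\zeta_z\ge0$ has $\mathcal D_\lambda\zeta\le0$ on $S$ with strict inequality at some point of $S$.

*Step 1: each $y_0\in h(S)$ is the output of a point of $S$ where $g_z\le0$.* Otherwise, by compactness, $g_z>0$ on $S\cap\{|y-y_0|\le\delta\}$ for some $\delta>0$. Take $\zeta=\zeta(y)$ with $\zeta'\le0$ supported in this interval and $\zeta'(y_0)<0$. Then $\mathcal D_\lambda\zeta=\zeta'g_z$ contradicts $(\ast)$.

*Step 2: the run of each $x_0=(y_0,z_0)\in S$ with $z_0\neq0$ lies in $h(S)\times[-r,r]$.* By the symmetry $(y,z)\mapsto(-y,-z)$, we may assume $z_0>0$. Let $(y_1,z_1)$ be on the run, with $y_1<y_0$. It suffices to show that $S$ contains a point $(y_1,z)$ with $z\ge z_1$.

Suppose it does not. The run is the graph of a solution of $dz/dy=F/g$. Lowering this solution slightly, we find $\delta>0$ and a solution $\gamma>0$ on $[y_1-\delta,y_0+\delta]$ such that $\gamma(y_0)<z_0$ and
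$$S\cap\{|y-y_1|\le\delta,\ z\ge\gamma(y)\}=\emptyset .\tag{9}$$
Let $\theta_0\ge0$ be smooth, supported in $(y_1-\delta,y_0+\delta)$, nonincreasing on $[y_1,\infty)$, and positive at $y_0$. With $N\ge3$ and $k>0$, set
$$\theta=e^{-ky}\theta_0,\qquad u=z-\gamma(y),\qquad\zeta=\theta\,\max(u,0)^N .$$
Then $\zeta$ is $C^2$, $\zeta_z\ge0$, and $\mathcal D_\lambda\zeta=0$ where $u\le0$. Where $u>0$, with $E=F-g\gamma'$, we have
$$\mathcal D_\lambda\zeta=Nu^{N-1}\Big[\theta'\Big(g+\frac{u\,g_z}{N}\Big)+\theta\Big(E_z+(N-1)\frac Eu+\lambda\Big)\Big].$$

By (9), the only points of $S$ that matter lie in the compact set $\{y_1\le y\le y_0+\delta,\ \gamma(y)\le z\le r\}$. On this set, $g\ge2c$ for some $c>0$ and $\theta'\le-k\theta$. Also $E/u$ is bounded there, because $E$ vanishes at $u=0$. Choose $N$ so that $g+ug_z/N\ge c$, and then $k$ so that the bracket is at most $-\theta$. We get $\mathcal D_\lambda\zeta\le0$ on $S$, with strict inequality at $x_0$. This contradicts $(\ast)$.

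The points given by Step 1 have $z\ne0$, and runs are connected. By Step 2, every connected component of $h(S)$ is therefore a band. ∎

The gap between bands and strict bands is closed by an arbitrarily small change of time scale. Let $f_\varepsilon=e^{-\varepsilon z^2}f$, and let $X_\varepsilon$ be $X$ enlarged by $\varepsilon$ on each side.

**Corollary 3.12.** *Suppose Assumption I holds and the equilibria are nondegenerate. Then $f$ has a band in $X$ if and only if $f_\varepsilon$ has a speed limit on $X_\varepsilon$ for every $\varepsilon>0$.*

*Proof.* The field $f_\varepsilon$ satisfies the same assumptions and has the same runs as $f$. Moreover,
$$\partial_z\big(e^{-\varepsilon z^2}g\big)=e^{-\varepsilon z^2}(g_z-2\varepsilon zg),$$
which is negative wherever $g_z\le0$. So a band of $f$ in $X$ is a strict band of $f_\varepsilon$ in $X_\varepsilon$, and item 2 of Theorem 3.10 applies.

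Conversely, item 1 gives bands $Y_\varepsilon$ of $f_\varepsilon$ in $X_\varepsilon$. Along a sequence $\varepsilon\to0$, they converge to an interval $Y$. For $y\in Y$, take outputs in $Y_\varepsilon$ tending to $y$. A subsequence of the associated points converges to a point with output $y$ and $g_z\le0$, hence with $z\ne0$. Each compact piece of its run is a limit of pieces of their runs, so it lies in $Y\times[-r,r]$. ∎

**Corollary 3.13.** *Suppose Assumption I holds, the equilibria are nondegenerate, and $\operatorname{div}(\tau f)\le0$ on $\mathbb R^2$ for some $C^1$ function $\tau>0$. Then $q_{23}(X)=\infty$ for every $X$.*

*Proof.* Otherwise $f$ has a band in $X$, which is a strict band of $f_1$ in $X_1$. Lemma 3.11 gives a region that is repelling for $f_1$, hence for $\tau f$. The outward flux of $\tau f$ through its vertical sides is positive, since $g\ne0$ for $z\ne0$. This contradicts the divergence theorem. ∎

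In particular, the Hamiltonian and the area-contracting systems of this class admit every rate, however many times $g_z$ changes sign.

## IV. On Removing the Limit by Dynamic Extension

Dynamic extension is proposed in [3, Section IV-C] as a way of easing Condition A3. Under Assumption I, one additional state is enough, even when the system has a band.

**Theorem 4.1.** *Suppose Assumption I holds. For every $X=I\times[-r,r]$ and every $q>0$, there are a smooth system on $\mathbb R^3$, with state $(y,s,\xi)$ and output $y$, and an output-preserving embedding $\iota:\mathbb R^2\to\mathbb R^3$ such that:*

1. *$\iota$ maps the solutions of (1) that lie in $X$ to solutions of this system;*
2. *near each compact subset of $I\times\mathbb R^2$, this system satisfies Conditions A2, with rate $q$, and A3 for some constant metric.*

*Proof.* Let $\lambda=q/2$. We carry out the construction on a slightly larger rectangle, still denoted $X$, and cut off in $y$ at the end.

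By Assumption I, there is $c>0$ such that, for $y\in I$ and $|s|\le3c$, the equation $g(y,z)=s$ has exactly one solution $z=Z(y,s)$ in $[-r,r]$, and $Z$ is smooth. Choose $\eta>0$ such that $|g|<c$ on $I\times[-\eta,\eta]$. Let $\sigma(z)$ be smooth and equal to $\operatorname{sign}z$ for $|z|\ge\eta$. Let $\tilde F$ be smooth, compactly supported, and equal to $F$ on $X$. Fix $k$ with $kc\ge\lambda+1+\sup|\tilde F_z|$, and define
$$\psi(y,z)=\int_0^ze^{-ky\sigma(t)}dt,\qquad\iota=(y,g,\psi).$$
Since $(y,\psi)$ is a diffeomorphism of $\mathbb R^2$, the map $\iota$ is an embedding, and $L_fg=M(y,\psi)$ for a smooth function $M$.

For $\pm z\ge\eta$, the function $\psi$ coincides with a function of the form $\psi^\pm=e^{\mp ky}z+d_\pm(y)$. Let $z^\pm(y,\xi)$ solve $\psi^\pm(y,z)=\xi$, and set
$$
\begin{aligned}
H^\pm(y,s,\xi)&=\big[s\,\psi^\pm_y+\tilde F\psi^\pm_z\big]\big(y,z^\pm(y,\xi)\big)&&\text{for }\pm s>c,\\
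H^0(y,s,\xi)&=\big[L_f\psi+(\lambda+1)\psi\big]\big(y,Z(y,s)\big)-(\lambda+1)\xi&&\text{for }|s|<2c .
\end{aligned}
$$
Each of these functions equals $L_f\psi(x)$ at the points $\iota(x)$, $x\in X$, of its domain. Each has $\xi$-derivative at most $-(\lambda+1)$, since $H^\pm_\xi=\mp ks+\tilde F_z$. A partition of unity in $s$ combines them into one function $H$ with both properties. Hence item 1 holds for
$$\dot y=s,\qquad\dot s=M(y,\xi),\qquad\dot\xi=H(y,s,\xi).$$

Take $P=dy^2+(ds-K\,dy)^2+d\xi^2$. On a vector $(0,v_1,v_2)$, half of its Lie derivative along this system is
$$-Kv_1^2+(M_\xi+H_s)\,v_1v_2+H_\xi v_2^2 .$$
On a compact set, $|M_\xi+H_s|\le C$ for some $C$. For $K>\lambda+C^2/4$ and $v\neq0$, this expression is less than $-\lambda(v_1^2+v_2^2)$. Lemma 2.1 gives item 2. ∎

The compact set in item 2 can be a convex set containing $\iota(X)$, so that it contains the geodesics required in [3, Theorem 1.1]. For the oscillator (8), every rate is thus available with three states, and no metric provides this with two.

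## V. Conclusions

Condition A3 can limit the contraction rate of an observable system, even when the output is linear and the two conditions are compatible. In the plane, a folded repelling region produces such a limit. Under Assumption I and with nondegenerate equilibria, it is the only cause, up to the perturbation in Corollary 3.12. Under Assumption I, one additional state removes the limit on compact sets.

Two problems are not solved here.

1. *With a scalar output and $n\ge3$, can an observable system have $0<q_{23}(X)<\infty$?* Proposition 3.1 gives only the value $0$, and Lemma 3.3 relies on the level sets being curves.
2. *What replaces bands when $\dot y$ has several zeros on a level set?* Corollary 3.4 and Theorem 3.6 still hold in that case, but we have no converse in terms of the phase portrait.

## Appendix: Proof of Lemma 3.11

Let $Y$ be a strict band. An *upper arc* is a positive solution $\gamma$ of $dz/dy=F/g$ on an interval $(\alpha,\beta]$, with graph in the interior of $X$ and with $\gamma\to0$ at $\alpha$. A *lower arc* is a negative solution on $[\beta,\alpha)$ with the same properties. We call $\alpha$ the *origin* of the arc.

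*Step 1: a finite family of arcs.* A run contained in $Y\times(-r,r)$ tends backward to a point $(\alpha,0)$ with $\alpha\in Y$. This is clear if its duration is finite. Otherwise its backward limit set is invariant and, since $y$ is monotone, lies in one level set. So $g=0$ on that limit set.

Prolong the runs of Definition 3.9 slightly forward. For each $y\in Y$ we obtain an arc with origin in $Y$, and an open interval $U\ni y$ in its domain over which $g_z<0$ along the arc.

Call a nonempty finite family of these arcs *closed* if its intervals $U$ cover $[a,b]$, where $a$ and $b$ are its smallest and largest origins. Closed families exist by compactness of $Y$. Take one with the fewest members. The point $a$ can be covered only by a lower arc, so $a<b$.

*Step 2: every $c\in(a,b]$ is interior to the domain of an upper arc.* Suppose not, and keep only the arcs whose interval $U$ meets $[c,b]$. The lower ones have origin greater than $c$. The upper ones have origin at least $c$, since otherwise $c$ would be interior to their domain. These arcs form a closed family that omits the arcs with origin $a$, which contradicts minimality.

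In the same way, every $c\in[a,b)$ is interior to the domain of a lower arc. Since the family is finite, some upper arc has origin $a$ and some lower arc has origin $b$.

*Step 3: the upper boundary.* Choose $\delta>0$ such that the intervals $U$ cover $[a-\delta,b+\delta]$. On $(a,b+\delta]$, let $z_+$ be the pointwise maximum of the upper arcs. By Step 2, it is locally bounded below by positive constants. It is locally Lipschitz, with $F-gz_+'=0$, except for finitely many downward jumps at the ends of arcs.

To remove the jumps, prolong each upper arc beyond its end by a line of slope $-L$, and take the maximum again. Where such a line realizes the maximum, its height is bounded below by a positive constant independent of $L$. So $F+Lg\ge0$ there when $L$ is large.

Near $a$, the function $z_+$ coincides with a single arc $\gamma$ with origin $a$. There are two cases.

- *$F(a,0)\ne0$.* Then $F(a,0)>0$ and $\gamma'\to+\infty$ at $a$. Take $y_*>a$ close to $a$. To the left of $y_*$, replace $z_+$ by the segment of slope $1$ joining $(y_*,\gamma(y_*))$ to a point $(a',0)$, where $a-\delta<a'<a$. This segment lies above $\gamma$, and $F-g>0$ on it.

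- *$F(a,0)=0$.* Set $a'=a$. We must show that $\gamma'$ is bounded near $a$. Nondegeneracy means that $A=F_y(a,0)\ne0$. With $t=y-a$ and $v=\gamma/t$, we have
$$\gamma'=\frac{A+O(v+t)}{v\,\big(g_z(a,0)+o(1)\big)},\qquad t\,v'=\gamma'-v .$$
So there is $v_0>0$ such that, for small $t$ and $v\le v_0$, the number $tv'$ has the sign of $A$ and modulus at least $1$. If $A>0$, a value $v\le v_0$ would force $v$ to become negative as $t$ decreases to $0$, which is impossible. If $A<0$, then $v$ increases as $t$ decreases whenever $v\le v_0$. In both cases $v$ is bounded away from $0$, so $\gamma'$ is bounded.

We now have a Lipschitz function $z_+$ on $[a',b+\delta]$. It vanishes at $a'$, is positive elsewhere, lies on or above every upper arc, and satisfies $F-gz_+'\ge0$ almost everywhere.

*Step 4: the region.* The symmetric construction gives $b'\in[b,b+\delta)$ and a function $z_-$ on $[a-\delta,b']$ that vanishes at $b'$ and is negative elsewhere. Let $D\subset X$ be the region between $z_-$ and $z_+$ over $[a',b']$.

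The left side of $D$ lies in $z\le0$ and its right side in $z\ge0$, so $D$ is repelling. Each slice contains the point $z=0$, where $g_z>0$, and a point of an arc where $g_z<0$. So $D$ is folded. ∎
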